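# The Typical Order of Responsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

When nobody is responsible for a harmful collective decision, somebody may be responsible for that very fact, and so on. Jiang and Naumov showed that, if $n$ agents act one after another and the harm is avoidable, then $n$ orders of responsibility close the responsibility gap. This paper asks how many orders are *typically* needed. We fix the number of actions per agent and forbid each action profile independently with a fixed probability $0<p<1$. With probability tending to one, every fixed ordering of the agents needs $\log_2\log_2 n+O(1)$ orders. If a chair may choose the next agent after seeing the earlier actions, then a number of orders independent of $n$ is enough. Four suffice when $p=1/2$. When $p$ is small enough, one suffices, so there is no responsibility gap at all.

## 1. Introduction

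A decision made jointly by many agents can cause harm that none of them could have prevented alone. Higher-order responsibility finds an individual to hold accountable even then. However, a charge of the second order is easy to explain, and a charge of the thousandth order is not. The usefulness of the concept for large systems thus depends on which orders actually occur.

#### Orders of Responsibility

An agent is *counterfactually responsible* for a harm if, on its turn, it had an action that would have ruled the harm out whatever the later agents did. This is a common reading of the principle discussed by Frankfurt (1969).

Consider a town protected by $n$ floodgates, each with its own keeper. The keepers act in turn, and the town is flooded if any gate stays open. If only the last keeper leaves a gate open, then that keeper is responsible. If the first to do so is keeper $n-1$, then nobody is responsible, because closing that gate would not have guaranteed safety. Such an outcome lies in the *responsibility gap*. Closing the gate would, however, have guaranteed that the gap is avoided. So keeper $n-1$ is *second-order responsible*. Continuing in this way, one needs order $n$ to blame the first keeper.

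Shi (2024) introduced this hierarchy for extensive form games. Jiang and Naumov (2025a) proved that, when each of $n$ agents acts once and the harm is avoidable, order $n$ is always enough. The floodgate example, a variant of their three-factory example, attains this bound. We call the least order that leaves no gap the *closing order*.

#### First Result

The floodgate example permits only one of its $2^n$ action profiles. What is the closing order when the set of permitted profiles is not so special?

Suppose that each agent has $b$ actions and each profile is forbidden independently with probability $p$, where $b$ and $0<p<1$ are fixed. For $p=1/2$, all deontic constraints are equally likely. In Theorem 1, we show that the expected share of profiles in the $d$-order gap tends, as $n$ grows, to $b^{-t_d}$, where
$$t_{d+1}\sim\tfrac{b-1}{2}\,t_d^{\,2}\qquad(d\to\infty).$$
Each new order roughly squares the exponent, so this share is triply exponentially small in $d$.

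The number $t_d$ is also a sharp threshold: it is the number of agents at which order $d$ stops being enough. In Theorem 2, we show that, **with probability tending to one, the closing order is $\log_2\log_2 n+O(1)$ under all $n!$ orderings of the agents simultaneously.** Outside a set of values of $n$ of density zero, all orderings have exactly the same closing order. A designer who studies the constraint and then picks the best ordering typically gains nothing.

#### A Chair

Suppose now that a *chair* calls the agents one at a time and may base each call on the actions taken so far. The chair follows a public rule and takes no action. Each agent still acts exactly once.

For example, let Ann, Ben, Cai, and Dana each set a switch. Dana's switch makes either Ann or Ben the selector. In position 0, the selector's switch connects a floodgate to Cai's switch. In position 1, it connects the gate to the switch of whichever of Ann and Ben is not the selector. The gate closes if and only if the connected switch is in position 1.

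A chair can call Dana, then the selector, and then the owner of the connected switch, who is responsible for any flood. No fixed ordering avoids the gap. As one can check using Lemmas 1 and 2 below, Dana has to go first and the selector has to go second.

#### Second Result

The advantage of a chair turns out to be typical and unbounded. In Theorem 3, we show that, with probability tending to one, the best chair achieves closing order $\log_b\frac1{1-p}+O(1)$, where the constant depends only on $b$. For $p=1/2$, the order is at most four. Moreover, **if $p$ is below a positive constant depending only on $b$, then, with probability tending to one, a chair can remove the responsibility gap altogether.** For the same constraints, every fixed ordering needs about $\log_2\log_2n$ orders.

#### Related Questions in the Literature

The bounds of Shi (2024) and of Jiang and Naumov (2025a) are worst-case bounds. Jiang and Naumov (2025a,b) also determined the complexity of recognising gap-free mechanisms, and Naumov and Tao (2025) characterised such mechanisms in a related model. Mohsen and Naumov (2026) obtain accountability by redistributing control among the agents. They count first-order responsible agents using a backward induction similar to our Definition 3. We are not aware of earlier work on higher-order gaps of random mechanisms.

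Lemma 2 identifies the closing order with the number of moves that a controller must be allowed to take over in order to force a permitted outcome. This makes the control processes of Lichtenstein, Linial, and Saks (1989) the closest mathematical relative of our question, and we claim no novelty for the intervention game itself. They treat both the worst and the average case, but their uncontrolled moves are fair coin tosses, and they ask for the probability of success and the expected number of interventions. The closing order corresponds to adversarial uncontrolled moves.

Iterating a probability recurrence on a game tree with independent leaves is a classical method (Pearl 1980). Our second result uses the adversary argument familiar from the study of evasiveness (see Björner, Matoušek, and Ziegler 2014), together with the proof of Shearer's inequality (Chung et al. 1986).

## 2. Formal Setting

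There are $n$ agents, each controlling $m\ge1$ propositional variables. Thus, each agent has $b=2^m$ actions, which we identify with the set $A$ of residues modulo $b$. A *profile* is an element of $A^n$. Each profile either satisfies or violates a *deontic constraint* $\gamma$. Only the truth table of $\gamma$ matters here.

A *node* is an assignment of actions to some of the agents. The other agents are *idle*, and their number is the *height* of the node. We identify a node with the set of profiles that extend it. The empty assignment is the *root*, and profiles are *leaves*. By $u[i{:=}a]$ we denote the node obtained from $u$ by assigning action $a$ to idle agent $i$.

**Definition 1.** An *agenda* selects an idle agent $i$ at each node $u$ of positive height. The nodes $u[i{:=}a]$, for $a\in A$, are then the *children* of $u$. An agenda is *fixed* if, for some linear ordering of the agents, it always selects the first idle agent.

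Under any agenda, there is a unique path from the root to each profile.

**Definition 2.** Given $\gamma$ and an agenda, let $G_0$ be the set of violating profiles. For $d\ge1$, agent $i$ is *$d$-order responsible* under profile $s$ if

1. $s\in G_{d-1}$, and
2. the node on the path to $s$ at which $i$ is selected has a child disjoint from $G_{d-1}$.

The *$d$-order gap* $G_d$ consists of the profiles in $G_{d-1}$ under which nobody is $d$-order responsible. The agenda is *$d$-gap-free* if $G_d=\varnothing$. The least such $d$, or $\infty$ if there is none, is its *closing order*.

For the ordering $1,\dots,n$, the two conditions above are the two conjuncts of the formula $\mathsf R^d_i$ of Jiang and Naumov (2025a).

**Definition 3.** Given $\gamma$ and an agenda, no node is $(-1)$-safe. For $d\ge0$, a leaf is *$d$-safe* if it satisfies $\gamma$. Any other node is *$d$-safe* if one of its children is $(d-1)$-safe or all of its children are $d$-safe.

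Informally, a node is $d$-safe if $d$ well-timed interventions are enough to enforce $\gamma$ from it. Each part of the next lemma follows directly by induction on the height. Part 2 corresponds to the worst-case bound of Jiang and Naumov.

**Lemma 1.** *For each $d\ge0$:*

1. *every $(d-1)$-safe node is $d$-safe;*
2. *every node of height at most $d$ that contains a satisfying profile is $d$-safe;*
3. *in a $d$-safe node, the share of satisfying profiles is at least $b^{-d}$.*

**Lemma 2.** *A profile $s$ belongs to $G_d$ if and only if all nodes on the path to $s$, including both ends, are $d$-unsafe. Hence, an agenda is $d$-gap-free if and only if the root is $d$-safe.*

*Proof.* Every $d$-unsafe node of positive height has a $d$-unsafe child. So every $d$-unsafe node is joined to a leaf by a path of $d$-unsafe nodes, and the second statement follows from the first.

We prove the first statement by induction on $d$. It holds for $d=0$ because a node is $0$-unsafe exactly when it contains a violating profile.

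Let $d\ge1$. By Lemma 1 and the induction hypothesis, both sides of the equivalence imply $s\in G_{d-1}$, so assume this. All nodes on the path to $s$ are then $(d-1)$-unsafe. By the induction hypothesis and the observation above, a child of such a node meets $G_{d-1}$ exactly when that child is $(d-1)$-unsafe.

Thus, $s\in G_d$ if and only if all children of all nodes on the path are $(d-1)$-unsafe. If this holds, then, going up from the violating leaf $s$, all nodes on the path are $d$-unsafe. The converse is immediate from Definition 3. $\square$

From now on, each profile violates $\gamma$ independently with probability $p\in(0,1)$. *With high probability* means with probability tending to 1 as $n\to\infty$, with $b$ and $p$ fixed.

## 3. First Result

This section determines the size of the gaps and the closing order under fixed agendas. The results are Theorems 1 and 2 at the end of the section. Implied constants here may depend on $b$ and $p$.

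Under a given fixed agenda, let $q_d(h)$ be the probability that a given node of height $h$ is $d$-unsafe. Then $q_{-1}(h)=1$. For $d\ge0$, we have $q_d(0)=p$ and $0<q_d(h)\le q_{d-1}(h)$. Since different children are independent,
$$q_d(h+1)=q_{d-1}(h)^b-\big(q_{d-1}(h)-q_d(h)\big)^b.\tag{1}$$
Let $L_d(h)=-\log_bq_d(h)$. For $d\ge0$, let $M_d=\sup_hL_d(h)$ and
$$\tau_d(h)=\log_b\frac1p+(b-1)\sum_{k<h}L_{d-1}(k),\qquad t_d=\lim_{h\to\infty}\tau_d(h).$$

The nodes of heights $0,\dots,h$ on the path to a profile $s$ are all $d$-unsafe exactly when $s$ violates $\gamma$ and all their children off the path are $(d-1)$-unsafe. These events are independent, so
$$\Pr[\text{the nodes of heights }0,\dots,h\text{ on the path to }s\text{ are }d\text{-unsafe}]=b^{-\tau_d(h)}.\tag{2}$$
For $0\le q\le x$, we have $qx^{b-1}\le x^b-(x-q)^b\le bqx^{b-1}$. Hence, by (1),
$$(b-1)L_{d-1}(h)-1\le L_d(h+1)-L_d(h)\le(b-1)L_{d-1}(h).\tag{3}$$
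Summing these inequalities gives
$$\tau_d(h)-h\le L_d(h)\le\tau_d(h),\qquad\text{and so}\qquad M_d\le t_d.\tag{4}$$

The idea of the proof is that $L_d$ rises quickly to about $t_d$ and then falls with slope $-1$. Its graph is nearly a triangle of area $t_d^2/2$, and this area determines $t_{d+1}$. The next three lemmas make this precise.

**Lemma 3.** *For all $d,h,j\ge0$,*
$$q_d(h+j)\ge\Big(1-\big(1-q_d(h)\big)^{b^j}\Big)\prod_{k=h}^{h+j-1}q_{d-1}(k)^b.$$

*Proof.* The function $\varphi(q)=1-(1-q)^b$ is increasing and concave on $[0,1]$, and $\varphi(0)=0$. Thus, $\varphi(cq)\ge c\varphi(q)$ for $c\in[0,1]$. By (1), with $x=q_{d-1}(k)$,
$$q_d(k+1)=x^b\varphi\big(q_d(k)/x\big)\ge x^b\varphi\big(q_d(k)\big).$$
The statement follows by induction on $j$, because the $j$-th iterate of $\varphi$ is $1-(1-q)^{b^j}$. $\square$

Let $\varepsilon_j=2^{-2^j-1}$. Define $H_{-1}=0$ and $H_d=H_{d-1}+\lceil M_d\rceil+2m+4$. The next lemma is proved in the appendix.

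**Lemma 4.** *The numbers $t_d$, $M_d$, and $H_d$ are finite. For all $d\ge-1$ and $j\ge0$,*
$$1-q_d(H_d+j)\le\varepsilon_j\qquad\text{and}\qquad\sum_{h\ge H_d}L_d(h)\le1.$$

In particular, the supremum $M_d$ is attained, and
$$\tau_d(h)\ge t_d-b\quad\text{for }h\ge H_{d-1}.\tag{5}$$

**Lemma 5.** *As $d\to\infty$, we have $t_d\to\infty$ and*
$$H_{d-1}=O(\sqrt{t_d}),\qquad H_d=t_d+O(\sqrt{t_d}),\qquad t_{d+1}=\tfrac{b-1}2t_d^2+O(t_d^{3/2}).$$

*Proof.* By part 2 of Lemma 1, $M_d\ge L_d(d)\ge b^d\log_b(1/p)$, so $M_d\to\infty$.

Choose $h^*$ with $L_d(h^*)=M_d$. By (3), $L_d(h^*+j)\ge M_d-j$. Hence,
$$\sum_{0\le j<\lceil M_d\rceil}L_d(h^*+j)\ge M_d^2/2.\tag{6}$$
Summing the left inequality in (3), for order $d+1$, over the same heights gives
$$M_{d+1}\ge\tfrac{b-1}2M_d^2-M_d-1.$$
Thus, $M_{d+1}\ge M_d^2/4\ge2M_d$ for large $d$. It follows that $H_{d-1}=O(M_{d-1})=O(\sqrt{M_d})$ and $H_d=M_d+O(\sqrt{M_d})$.

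By (4) and (5) at height $H_{d-1}$,
$$t_d-b-H_{d-1}\le M_d\le t_d.$$
So $t_d=M_d+O(\sqrt{M_d})$. This proves all statements except the last.

By (6), $t_{d+1}\ge\frac{b-1}2M_d^2$. For the upper bound, apply Lemma 3 with $h=H_{d-1}$. The product there is at least $b^{-b}$ by Lemma 4. Since $1-e^{-y}\ge\min\{y,1\}/2$ for $y\ge0$, the other factor is at least $\min\{b^{j-M_d},1\}/2$. Hence,
$$L_d(H_{d-1}+j)\le\max\{M_d-j,0\}+b+1.$$
Splitting the sum at heights $H_{d-1}$ and $H_d$, we obtain
$$\sum_{h\ge0}L_d(h)\le H_{d-1}M_d+\big(M_d^2/2+O(M_d)\big)+1=M_d^2/2+O(M_d^{3/2}).$$
The last statement follows. $\square$

**Theorem 1.** *Fix $b$ and $p\in(0,1)$, and let the agents act in the ordering $1,\dots,n$. For each $d$, the expected share of profiles in $G_d$ tends to $b^{-t_d}$ as $n\to\infty$. There is a number $\theta=\theta(b,p)>1$ such that*
$$t_d\sim\frac{2}{b-1}\,\theta^{\,2^d}\qquad(d\to\infty).$$

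*Proof.* By Lemma 2 and (2), the expected share is $b^{-\tau_d(n)}$, which tends to $b^{-t_d}$.

Let $z_d=\ln\big((b-1)t_d/2\big)$. By Lemma 5, $z_{d+1}=2z_d+\eta_d$, where $\eta_d\to0$. Define $\theta$ by $\ln\theta=z_0+\sum_{k\ge0}2^{-k-1}\eta_k$. Then
$$|z_d-2^d\ln\theta|\le\sup_{k\ge d}|\eta_k|\to0.$$
Since $z_d\to\infty$, we have $\theta>1$. $\square$

**Theorem 2.** *Fix $b$ and $p\in(0,1)$. With high probability, the following statements hold for all $d\ge0$:*

1. *if $n\ge t_d+t_d^{2/3}$, then no fixed agenda is $d$-gap-free;*
2. *if $n\le t_d-t_d^{2/3}$, then every fixed agenda is $d$-gap-free.*

*Consequently, with high probability, the closing orders of all $n!$ fixed agendas are $\log_2\log_2n+O(1)$ and lie among two consecutive integers determined by $n,b,p$. For $n$ outside a set of density zero, one integer suffices.*

*Proof.* Let $d^-$ be the largest $d$ satisfying the assumption of item 1. Let $d^+$ be the least $d$ satisfying the assumption of item 2. Both tend to infinity with $n$. Because $G_{d+1}\subseteq G_d$, it suffices to consider these two values.

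Let $d=d^-$. By Lemma 5, $n-H_d\ge\sqrt n$ for large $n$. By Lemmas 2 and 4, some fixed agenda is $d$-gap-free with probability at most $n!\,2^{-2^{\sqrt n}}$. This tends to zero.

Let $d=d^+$. We consider two cases.

*Case 1: $n\ge H_{d-1}$.* If some fixed agenda has a profile $s\in G_d$, then the event in (2) occurs for $h=H_{d-1}$. This event is specified by $s$ and the list of the last $H_{d-1}$ agents. By (5) and Lemma 5, the probability that any such event occurs is at most
$$b^n\,n^{H_{d-1}}\,b^{\,b-t_d}\le b^{-t_d^{2/3}+O(\sqrt{t_d}\,\log t_d)}.$$
This tends to zero.

*Case 2: $n<H_{d-1}$.* Write $t=t_{d-1}$. By the minimality of $d^+$ and Lemma 5, $t/2\le n\le2t$ for large $n$. By (4) and (5), $L_{d-1}(h)\ge t/2-b$ whenever $H_{d-2}\le h<t/2$. Since $H_{d-2}=O(\sqrt t)$, we get $\tau_d(n)\ge t^2/5$ for large $n$. By (2), some fixed agenda fails to be $d$-gap-free with probability at most $n!\,b^{\,n-t^2/5}$. This also tends to zero.

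Thus, with high probability, all closing orders lie in $(d^-,d^+]$. Any integer $d$ strictly between $d^-$ and $d^+$ satisfies $|n-t_d|<t_d^{2/3}$. By Theorem 1, each large $n$ satisfies this for at most one $d$, and the numbers $n$ that satisfy it for some $d$ have density zero. Finally, $t_{d^+-1}/2\le n\le t_{d^+}$ for large $n$. So $d^+=\log_2\log_2n+O(1)$ by Theorem 1. $\square$

## 4. Second Result

We now allow arbitrary agendas, chosen with knowledge of $\gamma$. The result is Theorem 3 at the end of the section. Implied constants in this section depend only on $b$.

**Definition 4.** A node is *$d$-lost* if no agenda makes it $d$-safe. Let $Q_d(h)$ be the probability that a given node of height $h$ is $d$-lost.

Being $d$-lost depends only on the restriction of $\gamma$ to the node, and it is not affected by renaming actions. By Lemma 2, $Q_d(n)$ is the probability that no agenda is $d$-gap-free.

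If $u$ is $d$-lost, then, for *every* idle agent $i$, some node $u[i{:=}a]$ is $d$-lost. Otherwise, we could select $i$ at $u$ and combine the agendas that make these $b$ disjoint nodes $d$-safe.

This suggests a game between the chair and an opponent whom, following Jiang and Naumov, we call Devil. Assume that $Q_d(n)>0$, and draw $\gamma$ conditioned on the root $u_n$ being $d$-lost. The chair calls the agents in a uniformly random order, independent of $\gamma$. Devil chooses their actions so that all visited nodes $u_n\supset u_{n-1}\supset\dots\supset u_0$ are $d$-lost. We will bound how unusual Devil can make the constraint look on $u_h$.

To specify the play, we maintain a table $X_h\colon A^h\to\{0,1\}$. It is the indicator of the violating profiles in $u_h$, up to a renaming of each idle agent's actions. We start with the indicator $X_n$ of $G_0$, and each round has three steps.

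1. For each coordinate $i$, Devil finds the least $v_i\in A$ such that the restriction of $X_h$ to $x_i=v_i$ is $d$-lost.
2. The actions are renamed so that all his answers become zero. This gives the table $Y_h(x)=X_h(x+v)$.
3. The chair picks a uniformly random coordinate $i$, and $X_{h-1}$ is the restriction of $Y_h$ to $x_i=0$.

Let $\mu$ be the distribution under which the entries of a table are independent and equal to 1 with probability $p$. For a random table $X$, let $\mathrm{KL}(X)$ be the relative entropy of its distribution with respect to $\mu$, with natural logarithms. Relative entropy is convex and does not increase when the same function is applied to both distributions (Cover and Thomas 2006). Applying this to the indicator of an event $E$ with $0<\mu(E)<1$ gives
$$\Pr[X\in E]\le\frac{\mathrm{KL}(X)+\ln2}{\ln(1/\mu(E))}.\tag{7}$$
Write $D_h=\mathrm{KL}(X_h)$. Because $X_h$ is always $d$-lost,
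$$D_h\ge\ln\frac1{Q_d(h)},\qquad\text{with equality for }h=n.\tag{8}$$

In Lemmas 6–8, we assume that $p\le1/2$ and write $\lambda=\ln(1/p)$. Let $|x|$ be the number of nonzero coordinates of $x\in A^h$, and let $\pi_h(x)=\Pr[Y_h(x)=1]$.

**Lemma 6.** *For $1\le r\le h\le n$,*
$$D_{h-1}\le\Big(1-\frac rh\Big)(D_h+h\ln b)+\frac1h\sum_{|x|<r}(r-|x|)\min\{\lambda,\ \lambda\pi_h(x)+1\}.$$

*Proof.* The vector $v$ is a function of $X_h$. Thus, the pair $(X_h,v)$ has relative entropy $D_h+h\ln b$ with respect to the product of $\mu$ and the uniform distribution on $A^h$. The bijection $(X_h,v)\mapsto(Y_h,v)$ preserves this product. Hence, $\mathrm{KL}(Y_h)\le D_h+h\ln b$.

Order $A^h$ linearly. Writing $\mathrm{Ent}$ for Shannon entropy, define
$$k_x=\pi_h(x)\ln\frac1p+(1-\pi_h(x))\ln\frac1{1-p}-\mathrm{Ent}\big(Y_h(x)\mid Y_h(y),\,y<x\big).$$
This is a conditional relative entropy, so $k_x\ge0$. Also, $k_x\le\min\{\lambda,\lambda\pi_h(x)+1\}$ because $p\le1/2$. By the chain rule, $\sum_xk_x=\mathrm{KL}(Y_h)$.

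Conditioning does not increase entropy. So the restriction of $Y_h$ to $x_i=0$ has relative entropy at most $\sum_{x:\,x_i=0}k_x$. Averaging over $i$ and using convexity,
$$D_{h-1}\le\sum_x\Big(1-\frac{|x|}h\Big)k_x\le\Big(1-\frac rh\Big)\sum_xk_x+\frac1h\sum_{|x|<r}(r-|x|)k_x.\qquad\square$$

Let $V(h)=1+(b-1)h+(b-1)^2\binom h2$ be the number of points $x\in A^h$ with $|x|\le2$.

**Lemma 7.** *The following sequence is nondecreasing for $3\le h\le n$:*
$$Z_h=\frac{D_h-\lambda V(h)-h(h-2)\ln b}{h(h-1)(h-2)}.$$

*Proof.* Let $h\ge4$. Double counting gives $V(h-1)=\sum_{|x|\le2}(1-|x|/h)$. Apply Lemma 6 with $r=3$, bounding each minimum by $\lambda$:
$$D_{h-1}-\lambda V(h-1)\le\frac{h-3}h\big(D_h-\lambda V(h)+h\ln b\big).$$
Subtract $(h-1)(h-3)\ln b$ from both sides and divide by $(h-1)(h-2)(h-3)$. The result is $Z_{h-1}\le Z_h$. $\square$

Lemma 7 limits Devil to about $h^2$ units of information at height $h$. This alone does not settle the first order. A violating profile all of whose neighbours also violate $\gamma$ makes a node 1-lost, and it costs only about $h$ units. The next proof shows that the random order of calls keeps Devil away from such profiles.

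**Lemma 8.** *There is $p_0=p_0(b)>0$ such that, if $p\le p_0$, then $Q_1(n)<1/n$ for all sufficiently large $n$.*

*Proof.* Let $K\ge4$ be an integer that is sufficiently large in terms of $b$. No implied constant below depends on $K$. Set
$$\alpha=K^{-2},\qquad p_0=e^{-K^{10}},$$
so that $\lambda\ge K^{10}$. Suppose that $Q_1(n)\ge1/n$ for some $n>K^8$, and play the game with $d=1$. By (8), $D_n\le\ln n$, so $Z_n\le0$. Thus, by Lemma 7,
$$D_h=O(\lambda h^2)\quad\text{for }3\le h\le n.\tag{9}$$

For a profile $s$, let $N_i(s)$ be the number of violating profiles that differ from $s$ exactly in the action of agent $i$. Let $\rho_h(s)$ be the average of $N_i(s)$ over the $h$ agents idle at $u_h$. Then $0\le\rho_h(s)\le b-1$. We say that $s$ is *heavy at height $h$* if $s\in u_h$ and $\rho_h(s)\ge\alpha$. The number of such profiles is a function of $X_h$.

**Claim 1.** *For $K\le h\le n$, the probability that more than $h^5V(h)$ profiles are heavy at height $h$ is $O(h^{-2})$. The probability that some profile is heavy at height $n$ is at most $1/n$.*

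*Proof of Claim.* First consider a table on $A^h$ drawn from $\mu$. A given point has at least $\alpha h$ violating neighbours with probability at most $2^{(b-1)h}p^{\alpha h}$. Points at pairwise Hamming distance at least 3 have disjoint sets of neighbours. So the $\mu$-probability that there are $k$ heavy points at such distances is at most
$$\big(b^h\,2^{(b-1)h}\,e^{-\alpha\lambda h}\big)^k\le e^{-\alpha\lambda hk/2},\tag{10}$$
because $\alpha\lambda\ge K^8$ is large.

From more than $h^5V(h)$ points, one can greedily select $k=h^5$ points at pairwise distance at least 3. By (7), (9), and (10), the first probability in the claim is
$$O\big(\lambda h^2/(\alpha\lambda h^6)\big)=O(h^{-2}),$$
since $\alpha\ge h^{-2}$. For the second, take $h=n$ and $k=1$ in (10). Conditioning on the root being 1-lost multiplies the probability by at most $n$, and $ne^{-\alpha\lambda n/2}\le1/n$. $\boxtimes$

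**Claim 2.** *Let $\beta_h=\alpha+h^{-1/4}$. For $K\le h\le n$,*
$$\mathbb E\max_{s\in u_h}\rho_h(s)=O(\beta_h).$$

*Proof of Claim.* Call a height $g\in[K,n]$ *irregular* if some profile $s$ heavy at $g$ and some integer $g'\in[g/2,g]$ satisfy
$$\rho_{g'}(s)>\rho_g(s)+g^{-1/4}.$$
Condition on $\gamma$ and on the play down to height $g$. This determines the profiles heavy at $g$. The agents idle at height $g'$ form a uniformly random $g'$-element subset of those idle at $g$.

We use the following inequality of Hoeffding (1963). The mean of $g'$ values sampled without replacement from a list of numbers in $[0,b]$ exceeds the mean of the list by more than $\delta$ with probability at most $e^{-2g'\delta^2/b^2}$. Together with Claim 1, it shows that $g$ is irregular with probability at most
$$O(g^{-2})+g^6V(g)\,e^{-\sqrt g/b^2}=O(g^{-2}).$$
Hence, with probability $1-O(1/h)$, no height in $[h,n]$ is irregular and no profile is heavy at $n$.

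Assume that this event occurs, and let $s$ be heavy at $h$. Let $g$ be the largest height such that $s$ is heavy at all heights in $[h,g]$. Then $g<n$. The profile $s$ belongs to $u_{g+1}$ and is not heavy at $g+1$, so
$$\rho_g(s)\le\frac{g+1}g\,\rho_{g+1}(s)\le2\alpha.$$
Choose $J$ with $2^Jh\le g<2^{J+1}h$, and descend through the heights $g,2^Jh,2^{J-1}h,\dots,h$. The profile $s$ is heavy at each of them, and none is irregular. Therefore,
$$\rho_h(s)\le2\alpha+g^{-1/4}+\sum_{j\ge1}(2^jh)^{-1/4}=O(\beta_h).$$
The profiles in $u_h$ that are not heavy satisfy $\rho_h(s)<\alpha$. The complementary event contributes $O(1/h)$ to the expectation. $\boxtimes$

Each point with $|x|=1$ is a neighbour of the origin. Each point with $|x|=2$ is a neighbour of one of the $(b-1)h$ points with $|x|=1$. Thus, by Claim 2, for $h\ge K$,
$$\sum_{|x|=1}\pi_h(x)=O(h\beta_h),\qquad\sum_{|x|=2}\pi_h(x)=O(h^2\beta_h).$$

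Let $y_h=D_h/\lambda-1$. In Lemma 6, bound the minimum by $\lambda$ at the origin and by $\lambda\pi_h(x)+1$ elsewhere. With the choice $r=r_h$ in the table below, we obtain
$$y_{h-1}\le\Big(1-\frac{r_h}h\Big)y_h+O(h/\lambda)+e_h.\tag{11}$$
The table also lists the weights $w_h=\prod_{j=2}^h(1-r_j/j)$, where $w_1=1$.

| Heights | $r_h$ | $e_h$ | $w_h$ |
|---|---|---|---|
| $2\le h\le K$ | 1 | $0$ | $1/h$ |
| $K<h\le K^8$ | 2 | $O(\beta_h)$ | $\dfrac{K-1}{h(h-1)}$ |
| $K^8<h\le n$ | 3 | $O(h\beta_h)$ | $\dfrac{(K-1)(K^8-2)}{h(h-1)(h-2)}$ |

Multiplying (11) by $w_{h-1}$ and summing over $h$ gives
$$y_1\le w_ny_n+O\Big(\frac1\lambda\sum_{h=2}^nhw_{h-1}+\sum_{h>K}\frac{K\beta_h}{h^2}+\sum_{h>K^8}\frac{K^9\beta_h}{h^2}\Big).$$
Since $y_n\le(\ln n)/\lambda$, the term $w_ny_n$ is at most $O(1/K)$. The three terms in parentheses are, respectively,
$$O(K^8/\lambda)=O(K^{-2}),\qquad O(\beta_K)=O(K^{-1/4}),\qquad O(K\beta_{K^8})=O(1/K).$$
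Hence, $y_1<1$ if $K$ is large enough.

On the other hand, all $b$ profiles of a 1-lost node of height 1 violate $\gamma$. So $D_1=b\lambda$ and $y_1=b-1\ge1$, which is a contradiction. $\square$

The next two lemmas concern uniformly random constraints. They are proved in the appendix.

**Lemma 9.** *Let $p=1/2$. If $b=2$, then $Q_4(n)\le e^{-\Omega(n^3)}$. If $b\ge4$, then $Q_3(n)\le e^{-\Omega(n^3)}$.*

**Lemma 10.** *If $p=1/2$ and $b=2$, then $Q_1(n)\to1$.*

**Theorem 3.** *For each $b=2^m$, there are constants $p_0>0$ and $C$ with the following property. For each fixed $p\in(0,1)$, with high probability, the least closing order $d^*$ over all agendas satisfies:*

1. *$d^*=1$ if $p\le p_0$;*
2. *$\log_b\frac1{1-p}\le d^*\le\log_b\frac1{1-p}+C$;*
3. *if $p=1/2$, then $2\le d^*\le4$ for $b=2$, and $d^*\le3$ for $b\ge4$.*

*Proof.* With high probability, some profile violates $\gamma$, so $d^*\ge1$. Thus, item 1 follows from Lemma 8. Item 3 follows from Lemmas 9 and 10.

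The share of satisfying profiles tends to $1-p$ in probability. So the lower bound in item 2 follows from Lemma 2 and part 3 of Lemma 1.

For the upper bound, let $k\ge0$ be the least integer with $b^k(1-p)\ge\ln(1/p_0)$. Define a constraint $\gamma'$ on the first $n-k$ agents: a profile violates $\gamma'$ if all its $b^k$ extensions violate $\gamma$. These events are independent and have probability
$$p^{b^k}\le e^{-(1-p)b^k}\le p_0.$$
By Lemma 8, with high probability, $\gamma'$ has a 1-gap-free agenda. Follow this agenda and then call the last $k$ agents.

By part 2 of Lemma 1, each leaf that satisfies $\gamma'$ is a $k$-safe node for $\gamma$. By induction on the height, each node that is $d$-safe for $\gamma'$ is $(d+k)$-safe for $\gamma$. Hence, $d^*\le k+1\le\log_b\frac1{1-p}+C$, where $C$ depends only on $b$. $\square$

## 5. Conclusion

For a random deontic constraint of fixed density, the hierarchy of responsibility is much shorter than its worst-case length $n$. It ends at order $\log_2\log_2n+O(1)$ under every fixed agenda, and at a bounded order under a well-chosen adaptive one. If violations are rare enough, an adaptive agenda makes some agent counterfactually responsible for each of them.

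Three questions remain open. For uniformly random constraints on agents with two actions, we have located the best order only within $\{2,3,4\}$. The constant $p_0$ in our proof is very small, and we do not know its best value. Finally, a random constraint usually has no short formula, so our results do not describe the typical closing order of succinct constraints.

## References

Björner, A.; Matoušek, J.; and Ziegler, G. M. 2014. Using Brouwer's fixed point theorem. arXiv:1409.7890.

Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43: 23–37.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Frankfurt, H. G. 1969. Alternate possibilities and moral responsibility. *The Journal of Philosophy* 66: 829–839.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.

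Jiang, J.; and Naumov, P. 2025a. Higher-order responsibility. arXiv:2506.01003.

Jiang, J.; and Naumov, P. 2025b. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582.

Lichtenstein, D.; Linial, N.; and Saks, M. 1989. Some extremal problems arising from discrete control processes. *Combinatorica* 9: 269–287.

Mohsen, S.; and Naumov, P. 2026. Peer oversight in collective decision making. arXiv:2608.28754.

Naumov, P.; and Tao, J. 2025. Responsibility gap in collective decision making. arXiv:2505.06312.

Pearl, J. 1980. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence* 14: 113–138.

Shi, Q. 2024. Responsibility in extensive form games. In *Proceedings of AAAI-24*. arXiv:2312.07637.

## Technical Appendix

**Lemma 4.** *The numbers $t_d$, $M_d$, and $H_d$ are finite. For all $d\ge-1$ and $j\ge0$, we have $1-q_d(H_d+j)\le\varepsilon_j$ and $\sum_{h\ge H_d}L_d(h)\le1$.*

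*Proof.* Write $f_d=1-q_d$ and $c=m+2$. Note that
$$\varepsilon_0=\tfrac14,\qquad\varepsilon_{j+1}\le\tfrac12\varepsilon_j,\qquad\varepsilon_j^2=\tfrac12\varepsilon_{j+1}.$$
Since $-\log_b(1-f)\le2f$ for $0\le f\le1/2$, the first inequality of the lemma implies the second. We prove the first by induction on $d$. It is trivial for $d=-1$.

Let $d\ge0$. By the induction hypothesis, $t_d$ is finite. By (4), so are $M_d$ and $H_d$. Apply Lemma 3 with $h=H_{d-1}+c$ and $j=\lceil M_d\rceil+c$. As $q_d(h)\ge b^{-M_d}$,
$$f_d(H_d)\le e^{-b^c}+b\sum_{k\ge c}\varepsilon_k\le\tfrac18+b\,2^{-c-1}=\varepsilon_0.$$
By Definition 3, $f_d(h+1)\le bf_{d-1}(h)+f_d(h)^2$ for every $h$. Hence, by induction on $j$,
$$f_d(H_d+j+1)\le b\,\varepsilon_{j+2c}+\varepsilon_j^2\le\big(b\,2^{1-2c}+\tfrac12\big)\varepsilon_{j+1}\le\varepsilon_{j+1}.\qquad\square$$

**Lemma 9.** *Let $p=1/2$. If $b=2$, then $Q_4(n)\le e^{-\Omega(n^3)}$. If $b\ge4$, then $Q_3(n)\le e^{-\Omega(n^3)}$.*

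*Proof.* It suffices to find a height $k\ge3$ such that
$$\log_2\frac1{Q_d(k)}>V(k)+k(k-2)\log_2b.\tag{12}$$
Indeed, let $n\ge k$ and $Q_d(n)>0$. By (8) and (12), $Z_k$ is at least a positive constant independent of $n$. By Lemma 7, so is $Z_n$. Hence, $\ln(1/Q_d(n))=D_n=\Omega(n^3)$.

If $b\ge4$, take $d=k=3$. By Lemma 1, $Q_3(3)=2^{-b^3}$. Inequality (12) holds because
$$b^3-V(3)=(b-1)^3>3\log_2b.$$

If $b=2$, take $d=4$ and $k=6$. The right side of (12) is $22+24=46$. A node of height 5 with two satisfying profiles is not 4-lost: select an agent on which they differ and apply part 2 of Lemma 1 to both children.

Thus, a 4-lost node of height 6 has a vector $v\in A^6$ such that, for each $i$, at most one satisfying profile $s$ has $s_i=v_i$. In other words, the sets $\{i:s_i=v_i\}$ of the satisfying profiles $s$ are pairwise disjoint. The vector $v$ and this family of sets determine the truth table.

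Families of pairwise disjoint nonempty subsets of a 6-element set correspond to partitions of a 7-element set, of which there are 877. The empty set may also be present or absent. So at most $2^6\cdot2\cdot877<2^{17}$ of the $2^{64}$ tables are 4-lost. Therefore, the left side of (12) exceeds 47. $\square$

**Lemma 10.** *If $p=1/2$ and $b=2$, then $Q_1(n)\to1$.*

*Proof.* For a node of height $h\ge1$, let its *excess* $\xi$ be the number of its satisfying profiles minus $2^{h-1}$. By part 3 of Lemma 1, $\xi\ge0$ if the node is not 1-lost. For $z\in(0,1)$, let
$$g_h=\mathbb E\big[z^{\xi}\cdot\mathbf 1(\text{the node is not 1-lost})\big].$$

Suppose that a node of height $h+1$ is not 1-lost. Then, for one of its $h+1$ idle agents, either one of the two children consists of satisfying profiles only, or neither child is 1-lost. The two children are independent, and their excesses add up to that of the node. Hence,
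$$g_{h+1}\le2(h+1)2^{-2^h}+(h+1)g_h^2.\tag{13}$$

At height 16, $\Pr[\xi=0]\le2^{-8}$, because $\binom N{N/2}2^{-N}\le N^{-1/2}$. So we can fix $z$ small enough that $g_{16}\le2^{-7}$. Then, by induction,
$$g_h\le\frac{2^{-2^{h-16}}}{4h}\qquad\text{for all }h\ge16.$$
Indeed, the right side of (13), divided by the claimed bound for $h+1$, is at most
$$8(h+1)^2\,2^{\,2^{h-15}-2^h}+\frac{(h+1)^2}{4h^2}<1.$$

Finally, at the root,
$$1-Q_1(n)\le\Pr\big[\xi>2^{2n/3}\big]+z^{-2^{2n/3}}g_n.$$
The first term tends to zero by Chebyshev's inequality, as $\xi$ has mean zero and variance $2^{n-2}$. The second tends to zero by the bound on $g_n$. $\square$
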